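\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Sharp Sample Complexity of Learning With Oversimulated Defaults}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hierarchical simulation, $N$ cheap inner scenarios are drawn for each of $M$ expensive outer ones, and a possibly nonconvex loss is minimized on the pooled sample. Abbas-Turki, Cr\'epey and Saadeddine proved that $M$ of order $\epsilon^{-2}\log(1/\epsilon)$ suffices for accuracy $\epsilon$. Under weaker assumptions, we prove a finite-sample bound whose leading term has no logarithm of the accuracy and involves variances instead of sub-Gaussian constants. This term is the ground state of a generalized random energy model. We show that no estimator does better in the worst case. The two bounds have the same order, and the same leading constant when the Lipschitz constants are large relative to the noise, uniformly in the dimension, in $N$ and in the confidence level. For a range of high confidence levels and expensive outer scenarios, hierarchical simulation is also first-order optimal among all adaptive ways of spending a simulation budget. The best $N$ undergoes a phase transition: it grows as the power $2/3$ of the cost ratio below an explicit threshold, and as its square root above it.
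\end{abstract}

\noindent\textbf{Keywords:} hierarchical simulation, sample average approximation, minimax risk, generalized random energy model, X-valuation adjustment (XVA).

\medskip
\noindent\textbf{Mathematics Subject Classification:} 62C20, 65C05, 90C15, 91G40.

\section{Introduction}

\subsection{Financial Motivation}

To learn a valuation adjustment from simulated defaults, a bank needs two kinds of scenarios. A market path is expensive, because the whole portfolio has to be repriced along it. A default scenario on a given market path is cheap, but very noisy. Abbas-Turki, Cr\'epey and Saadeddine \cite{ACS} therefore draw $N$ default scenarios on each of $M$ market paths and train a neural network on the resulting block-dependent data.

Their main theorem guarantees excess risk at most $\epsilon$, with probability $1-\alpha$, for a number of market paths that is roughly
\begin{equation}\label{e:old}
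M=\frac{8\,(b_1^2/N+b_2^2)}{\epsilon^2}\Big(d\log\frac{8LD}{\epsilon}+\log\frac1\alpha\Big).
\end{equation}
Here $d$ and $D$ are the dimension and diameter of the parameter set, $L$ is a Lipschitz constant, and $b_1,b_2$ are inner and outer sub-Gaussian constants of loss differences. This leaves open how many paths are really needed, and whether another estimator or sampling scheme could make better use of the budget.

\subsection{Contribution of the Paper}

We answer both questions in the worst-case sense. Let $\sigma_1^2\le b_1^2$ and $\sigma_2^2\le b_2^2$ bound the inner and outer variances of loss differences. Put
\[
\sigma^2=\sigma_1^2/N+\sigma_2^2,\qquad H_j=d\log(e+LD/\sigma_j),\qquad a=\log(1/\alpha).
\]
In the typical case $a\le H_1\le H_2$, the relation that replaces \eqref{e:old} is
\begin{equation}\label{e:new}
\epsilon\sqrt M=\sigma\sqrt a+
\begin{cases}
\sigma_1\sqrt{H_1/N}+\sigma_2\sqrt{H_2-H_1},& N<N_0,\\
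\sigma\sqrt{H_2},& N\ge N_0,
\end{cases}
\qquad N_0=\frac{\sigma_1^2(H_2-H_1)}{\sigma_2^2H_1}.
\end{equation}
A variational formula covers all the other cases. We prove the following.

\begin{itemize}
\item This sample size is sufficient, to first order, for empirical risk minimization (Theorem~\ref{t:upper}). The bound is explicit and non-asymptotic. It needs only sub-exponential increments, and neither a convex parameter set nor a bounded pathwise Lipschitz constant. The gain over \eqref{e:old} is unbounded as $\epsilon\to0$. Replacing $b_1$ by $\sigma_1$ brings a further gain for rare defaults.
\item It is necessary for every estimator, already on problems that satisfy the assumptions of \cite{ACS} (Theorem~\ref{t:lower}(i)). For small $\epsilon$, the ratio of the two bounds tends to one as $LD/\sigma_j\to\infty$, uniformly in $d$, $N$ and $\alpha\le1/4$ (Corollary~\ref{c:main}).
\item If market paths are expensive and $a\le\min_jH_j$ is large, adaptive sampling cannot lower the required budget at first order (Theorem~\ref{t:lower}(ii)). The usual square-root rule for $N$ is optimal on only one side of a phase transition (Proposition~\ref{p:N}).
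\end{itemize}

\subsection{Related literature}

The analysis in \cite{ACS} extends the covering argument of Shapiro, Dentcheva and Ruszczy\'nski \cite[Section 5.3]{SDR}. It is classical that chaining removes the logarithm of the accuracy from such arguments; see Talagrand \cite{Tal}. For sample average approximation, Oliveira and Thompson \cite{OT} obtain chaining bounds even with heavy tails. Applied to the $M$ independent blocks, these give an excess risk of order $LD\sqrt{d/M}$ at fixed confidence. In \eqref{e:new}, the product $LD$, which can be very large for a neural network, appears only under a logarithm. We do not regard the removal of $\log(1/\epsilon)$ by itself as new. To our knowledge, the sharp two-level constant, its phase transition and the matching lower bounds are new.

Hu, Li and Liu \cite{HLL} study the same sampling model in federated learning. They obtain upper bounds of order $(MN)^{-1/2}+M^{-1/2}$, and faster ones under further conditions. The closest work on the choice of $N$ is by Alfonsi, Lapeyre and Lelong \cite{ALL}. For a fixed smooth least-squares problem with a unique nondegenerate minimizer, they find the exact asymptotic risk, of order $1/M$, and a square-root rule. Convex losses also allow better bounds \cite{LT}. Like \cite{ACS}, we assume no curvature or uniqueness, so these results are complementary to ours.

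Our proofs borrow several ideas. The variational formula and its dual are those of Derrida's generalized random energy model \cite{Der,DG}, which Merhav \cite{Mer} related to the error exponents of hierarchical codes. When $H_1=H_2$, the formula reduces to the error exponent of orthogonal signals \cite{Gal}. We center the empirical process by Jung's theorem \cite{Jung}, proved by maximizing a variance as in Lim and McCann \cite{LM}. The lower bound uses the standard change of measure and truncated second moment methods.

\subsection{Outline}

Section~\ref{s:setup} gives the assumptions and the variational formula. Section~\ref{s:analysis} states the two theorems and deduces the choice of $M$ and $N$. Section~\ref{s:case} discusses rare defaults and concludes. The theorems are proved in Appendix~\ref{s:proofs}.

\section{Learning Setup}\label{s:setup}

Let $\Theta\subset\R^d$ be compact and nonempty, with Euclidean diameter at most $D>0$. The loss $g(\theta,X,Y)$ is integrable. Both $g$ and $G(\theta)=\E[g(\theta,X,Y)]$ are continuous in $\theta$, and $\theta^\star$ is a minimizer of $G$.

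An \emph{$(M,N)$ sample} consists of $M$ independent blocks. Block $k$ contains a copy $Y^k$ of $Y$ and conditionally independent draws $X^{k,1},\dots,X^{k,N}$ from the law of $X$ given $Y=Y^k$. Set
\begin{gather*}
\hat G(\theta)=\frac1{MN}\sum_{k=1}^M\sum_{l=1}^Ng(\theta,X^{k,l},Y^k),\qquad
\Xi=\sup_{\theta\in\Theta}\big\{(\hat G-G)(\theta^\star)-(\hat G-G)(\theta)\big\},\\
S^\epsilon=\{\theta:G(\theta)\le\min G+\epsilon\},\qquad
\hat S^\delta_{M,N}=\{\theta:\hat G(\theta)\le\min\hat G+\delta\}.
\end{gather*}
The failure event $\{\hat S^\delta_{M,N}\not\subset S^\epsilon\}$ is contained in $\{\Xi>\epsilon-\delta\}$.

\subsection{Assumptions}

The noise splits into an inner and an outer level,
\[
Z_1(\theta)=g(\theta,X,Y)-\E[g(\theta,X,Y)\mid Y],\qquad Z_2(\theta)=\E[g(\theta,X,Y)\mid Y]-G(\theta).
\]
Their sample means $\hat Z_1,\hat Z_2$ have $n_1=MN$ and $n_2=M$ terms, and $\hat G-G=\hat Z_1+\hat Z_2$.

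\begin{assumption}\label{a:main}
There are positive constants $\sigma_j\le b_j$ and $L_j$, $j=1,2$, with the following property. For $\theta\ne\theta'$, put $\Gamma_j=Z_j(\theta)-Z_j(\theta')$ and $\beta_j=\min(b_j,L_j\|\theta-\theta'\|)$. Then $\E[\Gamma_j^2]\le\sigma_j^2$ and
\begin{equation}\label{e:mgf}
\E[e^{t\Gamma_1}\mid Y]\le e^{\beta_1^2t^2/2}\quad(|t|\le1/\beta_1),\qquad
\E[e^{t\Gamma_2}]\le e^{\beta_2^2t^2/2}\quad(|t|\le1/\beta_2).
\end{equation}
\end{assumption}

The bounds \eqref{e:mgf} remain true if $\beta_j$ is increased.

Theorem 2 of \cite{ACS} assumes these bounds with $b_j$ in place of $\beta_j$, for all real $t$. It also assumes that $\Theta$ is convex and that $g$ has a pathwise Lipschitz constant $L(X,Y)$, of mean $\bar L$, whose inner and outer fluctuations are bounded by $\ell_1$ and $\ell_2$. It bounds the failure probability, for any $L'>\bar L$, by
\begin{equation}\label{e:acs}
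\Big(\big(\tfrac{8L'D}{\epsilon-\delta}+1\big)^d+1\Big)
\exp\Big(\frac{-M(\epsilon-\delta)^2}{8(b_1^2/N+b_2^2)}\Big)
+\exp\Big(\frac{-M(L'-\bar L)^2}{2(\ell_1^2/N+\ell_2^2)}\Big).
\end{equation}
By Hoeffding's lemma, these hypotheses imply Assumption~\ref{a:main} with $L_1=L_2=\bar L+\ell_1+\ell_2$, and with \eqref{e:mgf} valid for all $t$. One may take $\sigma_j=b_j$, or any better bound on the standard deviations.

\subsection{The Accuracy Functional}

Put
\[
v_j=\sigma_j^2/n_j,\qquad v_0=v_1+v_2,\qquad H_j=d\log(e+L_jD/\sigma_j)\ge d\qquad(j=1,2).
\]
Label the levels as coarse and fine, $\{c,f\}=\{1,2\}$, so that $H_c\le H_f$, and let $\Delta=H_f-H_c$. For $a\ge0$, define
\begin{equation}\label{e:Phi}
\Phi_{M,N}(a)=\max\Big\{\sum_{i=0}^2\sqrt{v_ih_i}:\ h\in\R_+^3,\ h_0\le a,\ h_0+h_c\le a+H_c,\ h_0+h_c+h_f\le a+H_f\Big\}.
\end{equation}
One can read $h_0$ as the exponential cost of bad luck at $\theta^\star$, and $h_j$ as the cost of good luck for a competing parameter at level $j$. That level distinguishes about $e^{H_j}$ competitors.

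The definition makes sense for real $M,N>0$. The value is nonincreasing in $N$, and $\Phi_{M,N}=\Phi_{1,N}/\sqrt M$. We often drop the subscripts.

\begin{proposition}\label{p:Phi}
\begin{enumerate}
\item[(a)] $\Phi(a)^2\ge v_j(a+H_j)$ for $j=1,2$, and $\Phi(a)^2\ge v_0H_c$.
\item[(b)] $\Phi(a+a')\le(1+3\sqrt{a'/H_c})\,\Phi(a)$ for $a'\ge0$.
\item[(c)] For $a>0$,
\begin{equation}\label{e:dual}
\Phi(a)=\min_{\mu_0\ge\mu_c\ge\mu_f>0}\Big\{\mu_0a+\mu_cH_c+\mu_f\Delta+\sum_{i=0}^2\frac{v_i}{4\mu_i}\Big\}.
\end{equation}
\item[(d)] For $a\le H_c$, the maximum in \eqref{e:Phi} is attained with $h_0=a$, and
\[
\Phi(a)=\sqrt{v_0a}+\begin{cases}\sqrt{v_cH_c}+\sqrt{v_f\Delta},&v_c\Delta>v_fH_c,\\ \sqrt{v_0H_f},&v_c\Delta\le v_fH_c.\end{cases}
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take $h_j=a+H_j$ with the other coordinates zero, or $h=(0,v_1,v_2)H_c/v_0$.

(b) If $h$ is feasible for $a+a'$, then $((h_i-a')_+)_i$ is feasible for $a$. The objective drops by at most $3\sqrt{v_0a'}$. Now use (a).

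(c) The program is concave and strictly feasible, so Lagrange duality holds with an attained minimum. Give the three constraints the multipliers $\mu_0-\mu_c$, $\mu_c-\mu_f$ and $\mu_f$. It remains to note that $\sup_{h\ge0}(\sqrt{vh}-\mu h)=v/(4\mu)$, which is infinite at $\mu=0$.

(d) In the first case take $(h_c,h_f)=(H_c,\Delta)$. In the second take $h_j=H_fv_j/v_0$. With $h_0=a$, these points are feasible. If $a>0$, the numbers $\mu_i=\frac12\sqrt{v_i/h_i}$ are ordered as in \eqref{e:dual} and give the same value. The case $a=0$ follows from (b) by continuity.
\end{proof}

\section{Hierarchical Simulation and its Sharp Analysis}\label{s:analysis}

\subsection{Statistical Convergence Analysis}

\begin{theorem}\label{t:upper}
Let Assumption~\ref{a:main} hold, and let $0<\eta\le1$ and $0\le\delta<\epsilon$.
\begin{enumerate}
\item[(i)] Let $a>0$ and $q=(a+H_f)/M\le1$. If
\begin{equation}\label{e:main}
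\epsilon-\delta\ \ge\ (1+\eta)\,\Phi_{M,N}(a)+18\Big(\frac{b_1}{\sqrt N}+b_2\Big)\,q\log\frac eq,
\end{equation}
then
\[
\Q(\hat S^\delta_{M,N}\not\subset S^\epsilon)\le\Q(\Xi>\epsilon-\delta)\le9\,(56/\eta)^d\,e^{-a}.
\]
\item[(ii)] If \eqref{e:mgf} holds for all real $t$, then, for all $M$ and $N$,
\[
\Q(\hat S^\delta_{M,N}\not\subset S^\epsilon)\le7\Big(\frac{56}\eta\Big)^d\Big(e+\max_j\frac{L_jD}{b_j}\Big)^d
\exp\Big(\frac{-M(\epsilon-\delta)^2}{2(1+\eta)^2(b_1^2/N+b_2^2)}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{s:proofupper}.
\end{proof}

Part (ii) is what chaining alone gives, and we state it for direct comparison with \eqref{e:acs}. Its prefactor does not depend on $\epsilon$, the constant $8$ becomes $2(1+\eta)^2$, and the second term disappears.

Part (i) is the sharp statement. The constants $b_j$ enter only through a remainder of order $(\log M)/M$. By Proposition~\ref{p:Phi}(b), absorbing the prefactor into $a$ multiplies $\Phi$ by at most
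\begin{equation}\label{e:absorb}
1+3\sqrt{\frac{\log(504/\eta)}{\min_j\log(e+L_jD/\sigma_j)}}.
\end{equation}

\begin{remark}
In the limit $M\to\infty$, second moments suffice. Replace \eqref{e:mgf} by the existence of a square integrable pathwise Lipschitz constant, with $L^2$ norm $L_1=L_2$. Then, for fixed $N$,
\[
\limsup_{M\to\infty}\Q\big(\Xi>(1+\eta)\Phi_{M,N}(a)\big)\le9(56/\eta)^de^{-a}.
\]
Indeed, a class indexed by a bounded subset of $\R^d$ and Lipschitz with a square integrable constant is Donsker \cite[Example 19.7]{vdV}. We apply this to the block averages of $g(\theta^\star,\cdot)-g(\theta,\cdot)$. It shows that $\sqrt M\,\Xi$ converges in law to $\Xi_\infty=\sup_\theta(-\tilde Z_1(\theta)/\sqrt N-\tilde Z_2(\theta))$, where the $\tilde Z_j$ are independent continuous centered Gaussian processes with the covariances of $Z_j-Z_j(\theta^\star)$.

The problem with $X=\tilde Z_1$, $Y=\tilde Z_2$ and loss $\tilde Z_1(\theta)+\tilde Z_2(\theta)$ satisfies Assumption~\ref{a:main}. For this problem $\sqrt M\,\Xi$ has the law of $\Xi_\infty$ for every $M$. Apply (i) to it with $\eta'<\eta$, let $M\to\infty$, and then let $\eta'\uparrow\eta$. This bounds $\Q(\Xi_\infty\ge(1+\eta)\Phi_{1,N}(a))$, and the portmanteau theorem gives the claim.
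\end{remark}

\subsection{Lower Bounds for All Estimators and Adaptive Schemes}

An estimator may be randomized and may know $\Theta$, $g$ and all the constants. It has access to the law of $(X,Y)$ only through samples.

An \emph{adaptive procedure with budget $B$} also chooses these samples. At each step, in view of the past, it either draws a new $Y$ at cost $P\ge1$, or draws a new $X$ given any previously drawn $Y$ at cost $1$. It returns a point $\hat\theta\in\Theta$ after spending at most $B$. An $(M,N)$ sample costs $M(N+P)$, which leads us to define
\begin{equation}\label{e:C}
C(a)=\min_{N>0}\ (N+P)\,\Phi_{1,N}(a)^2.
\end{equation}
The minimum exists by continuity and Proposition~\ref{p:Phi}(a).

\begin{theorem}\label{t:lower}
For every $\eta\in(0,1)$ there is a constant $K$, depending only on $\eta$, such that the following holds whenever $L_jD/\sigma_j\ge K$ for $j=1,2$. There are a loss $g$ on a ball of diameter $D$ in $\R^d$, pathwise Lipschitz with constant $(L_1+L_2)/2$, and a family $\mathcal P$ of laws of $(X,Y)$ on a finite set. Each law satisfies Assumption~\ref{a:main} with $b_j=\sigma_j$, and \eqref{e:mgf} for all real $t$. Moreover:
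\begin{enumerate}
\item[(i)] If $a\ge\log4$, $N\ge1$ and $M\ge K(a+H_f)$, then every estimator based on an $(M,N)$ sample satisfies
\[
\sup_{\Q\in\mathcal P}\Q\big(G(\hat\theta)-\min G>(1-\eta)\Phi_{M,N}(a)\big)>e^{-a}.
\]
\item[(ii)] If $K\le a\le H_c$ and $B\ge KPH_f$, then every adaptive procedure with budget $B$ satisfies
\[
\sup_{\Q\in\mathcal P}\Q\big(G(\hat\theta)-\min G>(1-\eta)\sqrt{C(a)/B}\big)>e^{-a}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{s:prooflower}.
\end{proof}

\subsection{Choosing the Number of Paths and the Hierarchical Simulation Factor}

Fix $d$, $D$, the constants of Assumption~\ref{a:main}, and $\alpha=e^{-a}$. Call a method \emph{reliable} if it returns a point of $S^\epsilon$ with probability at least $1-\alpha$ on every problem with these constants.

Given $N$, let $M_\star(\epsilon)$ be the least $M$ for which a reliable estimator exists. Let $M_{\rm erm}(\epsilon)$ be the least $M$ for which $\Q(\hat S^0_{M,N}\subset S^\epsilon)\ge1-\alpha$ on every such problem. Let $B_\star(\epsilon)$ be the infimum of the budgets of reliable adaptive procedures.

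\begin{corollary}\label{c:main}
For every $\eta\in(0,1)$ there is a constant $K$, depending only on $\eta$, such that the following holds whenever $\min_jL_jD/\sigma_j\ge K$.
\begin{enumerate}
\item[(i)] For all $d$, $N$ and $\alpha\le1/4$,
\[
(1-\eta)\Phi_{1,N}(a)^2\le\liminf_{\epsilon\to0}\epsilon^2M_\star(\epsilon)\le\limsup_{\epsilon\to0}\epsilon^2M_{\rm erm}(\epsilon)\le(1+\eta)\Phi_{1,N}(a)^2.
\]
\item[(ii)] If $P\ge K$, $K\le a\le H_c$, and $N=\lceil N^\star\rceil$ for a minimizer $N^\star$ in \eqref{e:C}, then
\[
(1-\eta)C(a)\le\liminf_{\epsilon\to0}\epsilon^2B_\star(\epsilon)\le\limsup_{\epsilon\to0}\epsilon^2(N+P)M_{\rm erm}(\epsilon)\le(1+\eta)C(a).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
We use both theorems with $\eta'=\eta/10$. For the upper bounds, apply Theorem~\ref{t:upper}(i) with $a+d\log(504/\eta')$ in place of $a$. The factor \eqref{e:absorb} is at most $1+\eta'$ for large $K$, and the remainder is $o(M^{-1/2})$. Rounding $N^\star$ up does not increase $\Phi_{1,N}$, and multiplies $N+P$ by at most $1+1/P$.

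For the lower bounds, apply Theorem~\ref{t:lower} with $M=\lfloor(1-\eta')^2\Phi_{1,N}(a)^2/\epsilon^2\rfloor$, or with $B=(1-\eta')^2C(a)/\epsilon^2$. This also rules out smaller samples and budgets, since a method may ignore data.
\end{proof}

\begin{remark}
When $L_1=L_2=\bar L$, the problems of Theorem~\ref{t:lower} satisfy all the hypotheses of \cite[Theorem 2]{ACS}, with $b_j=\sigma_j$. If $(\ell_1+\ell_2)/\bar L$ stays bounded, replacing $\bar L$ by $\bar L+\ell_1+\ell_2$ changes $H_j$ by $O(d)$, which is negligible by Proposition~\ref{p:Phi}(b). Our leading constant is then exact for the class of \cite{ACS} as well.

If we assume only $\sigma_j\le L_jD$, which is no loss of generality, then (i) holds with universal constants in place of $1\pm\eta$. To see this, use Theorem~\ref{t:upper} with $\eta=1$, and Theorem~\ref{t:lower} with $\eta=1/2$ and $\sigma_j/K$ in place of $\sigma_j$.
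\end{remark}

By Proposition~\ref{p:Phi}(b), a minimizer for $C(0)$ is optimal for $C(a)$ up to the factor $(1+3\sqrt{a/H_c})^2$. We compute it when $H_1\le H_2$. This is the case if $L_1=L_2$ and the inner variance dominates.

\begin{proposition}\label{p:N}
Suppose that $H_1\le H_2$ and $a=0$. If $\sigma_1\Delta\le\sigma_2H_1\sqrt P$, then
\[
N^\star=\frac{\sigma_1}{\sigma_2}\sqrt P,\qquad C(0)=(\sigma_1+\sigma_2\sqrt P)^2H_2.
\]
Otherwise,
\[
N^\star=\Big(\frac{\sigma_1^2H_1}{\sigma_2^2\Delta}\Big)^{1/3}P^{2/3}<\frac{\sigma_1}{\sigma_2}\sqrt P,\qquad
C(0)=\Big((\sigma_1^2H_1)^{1/3}+(P\sigma_2^2\Delta)^{1/3}\Big)^3.
\]
\end{proposition}

\begin{proof}
Let $N_0=\sigma_1^2\Delta/(\sigma_2^2H_1)$. By Proposition~\ref{p:Phi}(d), the objective in \eqref{e:C} is the continuous function equal to
\[
(N+P)(\sigma_1^2/N+\sigma_2^2)H_2\ \text{ for }N\ge N_0,\qquad
(N+P)\big(\sigma_1\sqrt{H_1/N}+\sigma_2\sqrt\Delta\big)^2\ \text{ for }N<N_0.
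\]
The first expression decreases and then increases on $(0,\infty)$, with its minimum at $N'=\sigma_1\sqrt P/\sigma_2$. If $N_0>0$, the second behaves in the same way, with its minimum at $N''=N'(N'/N_0)^{1/3}$. These two points lie on the same side of $N_0$. Hence $N^\star=N'$ if $N'\ge N_0$, and $N^\star=N''$ otherwise. Substitution gives $C(0)$.
\end{proof}

The first rule has the form of \cite[Proposition 1]{ACS}, with variances of loss differences in place of variances of the loss. The second applies when the inner noise is strong enough. In that regime the square-root rule asks for too many default scenarios per path.

\section{The Case of Rare Defaults}\label{s:case}

\subsection{Variances Versus Sub-Gaussian Constants}

Let $X$ be a single default indicator, with conditional probability $p<1/2$. Any loss can then be written $g=g_0(\theta,Y)+Xg_1(\theta,Y)$. Suppose that $|g_1(\theta,Y)-g_1(\theta',Y)|\le1$, with equality on an event of positive probability for some pair $\theta,\theta'$.

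We may take $\sigma_1^2=p(1-p)$. On the other hand, evaluating the moment generating function of $X-p$ at $t=2\log\frac{1-p}p$ shows that the constant in \eqref{e:acs} must satisfy
\[
b_1^2\ge\frac{1-2p}{2\log((1-p)/p)},
\]
which is the constant of Kearns and Saul \cite{KS}. Thus $b_1^2/\sigma_1^2$ exceeds $10$ for $p=1\%$, and diverges as $p\to0$. This saving on the inner term comes on top of the improved numerical constant and logarithm.

\subsection{Conclusion}

The functional $\Phi$ gives the worst-case accuracy of learning from hierarchically simulated data, and plain empirical risk minimization attains it. The exactness of the constant is a first-order statement, for small $\epsilon$ and large $L_jD/\sigma_j$. The convergence in \eqref{e:absorb} is slow, and at coarse accuracies \eqref{e:acs} can be numerically smaller than our bounds. As in \cite{ACS}, the optimization error $\delta$ is taken as given. We do not know whether adaptive sampling helps at the extreme confidence levels $\alpha<e^{-H_c}$.

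\appendix
\section{Technical Proofs}\label{s:proofs}

We use three lemmas of a classical kind: Jung's theorem, a Bernstein inequality, and a bound on likelihood ratios. We prove them in the form we need.

\begin{lemma}\label{l:jung}
If $z_1,\dots,z_m$ are points of a Hilbert space with $\|z_i-z_k\|\le\sigma$ for all $i,k$, then some convex combination $z^\circ$ of them satisfies $\|z_i-z^\circ\|^2\le\sigma^2/2$ for all $i$.
\end{lemma}

\begin{proof}
Let the probability vector $w$ maximize
\[
V(w)=\sum_iw_i\|z_i\|^2-\Big\|\sum_iw_iz_i\Big\|^2=\frac12\sum_{i,k}w_iw_k\|z_i-z_k\|^2\le\frac{\sigma^2}2,
\]
and put $z^\circ=\sum_iw_iz_i$. The derivative of $V$ from $w$ toward the $i$-th vertex of the simplex equals $\|z_i-z^\circ\|^2-V(w)$, and it is nonpositive.
\end{proof}

Write $\|W\|_\psi=\inf\{\beta>0:\E e^{|W|/\beta}\le4\}$. This is a norm.

\begin{lemma}\label{l:bern}
Let $W$ be centered, with variance $s^2$ and $\|W\|_\psi\le\beta$. For $0<q\le1$, the mean of $M$ independent copies of $W$ exceeds $s\sqrt{2q}+9\beta q\log(e/q)$ with probability at most $e^{-Mq}$.
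\end{lemma}

\begin{proof}
Set $\tau=2\beta\log(e/q)$, $\tilde s=s+3\tau\sqrt q$ and $\lambda=\sqrt{2q}/\tilde s$. Then $\lambda\tau\le1/2$ and $\lambda\le1/(4\beta)$. We split at $|W|=\tau$ and use $y^2\le9e^{y/4}$ for $y\ge0$:
\[
\E[W^2e^{\lambda|W|}]\le s^2(1+2\lambda\tau)+9\beta^2\E\big[e^{|W|/(2\beta)};|W|>\tau\big]
\le s^2+2\sqrt2\,s\tau\sqrt q+36\beta^2q\le\tilde s^2.
\]
Since $e^y\le1+y+y^2e^{|y|}/2$, it follows that $\E e^{\lambda W}\le e^{\lambda^2\tilde s^2/2}=e^q$. By Markov's inequality, the mean exceeds $2q/\lambda=\tilde s\sqrt{2q}$ with probability at most $e^{-Mq}$. Finally, $6\sqrt2\le9$.
\end{proof}

\begin{lemma}\label{l:lr}
Let $0<\gamma\le1/2$. Consider finitely many independent signs, with means $p_i$ under $\Q'$ and $m_i$ under $\Q''$, all in $[-\gamma,\gamma]$. With $\mathcal I=\frac12\sum_i(p_i-m_i)^2$,
\[
\Q'\Big(\log\frac{d\Q'}{d\Q''}>(1+2\gamma)\mathcal I+\frac6\gamma\Big)\le\frac16.
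\]
\end{lemma}

\begin{proof}
For one sign, the relative entropy vanishes to first order at $p=m$, and its second derivative in $p$ is $1/(1-p^2)$. So the log-likelihood ratio has mean at most $\mathcal I/(1-\gamma^2)\le(1+\gamma)\mathcal I$. Its variance is at most $\sum_i(\operatorname{artanh}p_i-\operatorname{artanh}m_i)^2\le4\mathcal I$. Now use Chebyshev's inequality and $\sqrt{24\mathcal I}\le\gamma\mathcal I+6/\gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{t:upper}}\label{s:proofupper}

By continuity and monotone convergence, it suffices to bound the supremum defining $\Xi$ over an arbitrary finite set $F\subset\Theta$ containing $\theta^\star$. Put $\kappa=(56/\eta)^d$. Steps 1--4 prove (i).

\paragraph{Step 1: one resolution for each level.}
For $k\ge0$, let $F_k$ be a maximal subset of $F$ with mutual distances greater than $D2^{-k}$. Comparing volumes gives $|F_k|\le(1+2^{k+1})^d$. Let $p_k:F\to F_k$ be a nearest point map. It moves points by at most $D2^{-k}$. For large $k$ we have $F_k=F$, and we let $\pi_k$ be the identity. For smaller $k$, define $\pi_k=p_k\circ\pi_{k+1}$ by backward induction.

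Let $k_j$ be the least $k\ge0$ such that $L_jD2^{-k}\le\eta\sigma_j/14$. Then $1+2^{k_j+1}\le(56/\eta)(e+L_jD/\sigma_j)$, so
\begin{equation}\label{e:count}
|F_{k_j+i}|\le\kappa e^{H_j}2^{id}\qquad(i\ge0).
\end{equation}
Moreover $k_c\le k_f$, so $\pi_{k_c}\theta$ is a function of $\pi_{k_f}\theta$.

\paragraph{Step 2: the finer scales are negligible.}
Fix $j\in\{1,2\}$, $i\ge0$ and $u\in F_{k_j+i+1}$. The variable $\hat Z_j(p_{k_j+i}u)-\hat Z_j(u)$ is a mean of $n_j$ independent terms; for $j=1$, we condition on all the $Y^k$. Each term satisfies \eqref{e:mgf} with the constant $\beta=2^{-i}\eta\sigma_j/14$.

Take $t=\beta^{-1}\sqrt{(a+H_j)/n_j}$, which is admissible because $q\le1$. Chernoff's bound shows that the mean exceeds $(i+\frac52)\beta\sqrt{(a+H_j)/n_j}$ with probability at most $e^{-(i+2)(a+H_j)}$. By \eqref{e:count} and $H_j\ge d$, the sum of these probabilities over $u$ and $i$ is at most
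\[
\kappa e^{-a}\sum_{i\ge0}(2/e)^{(i+1)d}\le3\kappa e^{-a}.
\]
We telescope over $i$, using $\sum_{i\ge0}(i+\frac52)2^{-i}=7$. Outside an event of probability at most $6\kappa e^{-a}$, we obtain
\begin{equation}\label{e:fine}
\hat Z_j(\pi_{k_j}\theta)-\hat Z_j(\theta)\le\frac\eta2\sqrt{v_j(a+H_j)}\le\frac\eta2\Phi(a)\qquad(\theta\in F,\ j=1,2).
\end{equation}

\paragraph{Step 3: centering.}
Apply Lemma~\ref{l:jung} in $L^2$ to $\{Z_j(\theta):\theta\in F\}$. Let $\hat Z_j^\circ$ be the sample mean of the resulting center, and set
\[
R_j=\hat Z_j(\theta^\star)-\hat Z_j^\circ,\qquad T_j(\theta)=\hat Z_j^\circ-\hat Z_j(\pi_{k_j}\theta).
\]
The $n_j$ terms of each of these means are centered and uncorrelated. Hence
\begin{equation}\label{e:var}
\|T_j(\theta)\|_2^2\le v_j/2,\qquad\|R_j+T_j(\theta)\|_2^2\le v_j.
\end{equation}
Variables of level 1 are centered given the $Y^k$, so they are orthogonal to those of level 2.

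Put $\bar b_1=b_1/\sqrt N$ and $\bar b_2=b_2$. By \eqref{e:mgf} and conditional independence, the average $W$ of an increment $\Gamma_j$ over one block satisfies $\E e^{\pm W/\bar b_j}\le\sqrt e$. Thus $\|W\|_\psi\le\bar b_j$. By convexity of the norm, $R_j$ and $T_j(\theta)$ are means of $M$ i.i.d.\ block variables with $\psi$-norm at most $\bar b_j$.

\paragraph{Step 4: three nested union bounds.}
Let $\mu$ attain the minimum in \eqref{e:dual}, and put $H_0=0$. Define
\begin{align*}
A_0&=(R_1+R_2)/\mu_0,& \bar\beta_0&=(\bar b_1+\bar b_2)/\mu_0,& \nu_0&=\mu_0-\mu_c,\\
A_c&=A_0+T_c(\theta)/\mu_c,& \bar\beta_c&=\bar\beta_0+\bar b_c/\mu_c,& \nu_c&=\mu_c-\mu_f,\\
A_f&=A_c+T_f(\theta)/\mu_f,& \bar\beta_f&=\bar\beta_c+\bar b_f/\mu_f,& \nu_f&=\mu_f.
\end{align*}
By Step 1, as $\theta$ ranges over $F$, each $A_i$ ranges over at most $\kappa e^{H_i}$ random variables. Each of them is a mean of $M$ i.i.d.\ centered block variables, with variance $M\|A_i\|_2^2$ and $\psi$-norm at most $\bar\beta_i$.

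Apply Lemma~\ref{l:bern} with the parameter $(a+H_i)/M\le q$, noting that $y\log(e/y)$ increases on $(0,1]$. Outside an event of probability at most $3\kappa e^{-a}$, for all $i$ and $\theta$,
\begin{equation}\label{e:Ai}
A_i\le\|A_i\|_2\sqrt{2(a+H_i)}+9\bar\beta_iq\log\frac eq
\le a+H_i+\frac12\|A_i\|_2^2+9\bar\beta_iq\log\frac eq.
\end{equation}

We sum these inequalities with the nonnegative weights $\nu_i$. Direct computation gives
\[
\sum_i\nu_iA_i=\sum_{j=1}^2(R_j+T_j),\qquad
\sum_i\nu_i(a+H_i)=\mu_0a+\mu_cH_c+\mu_f\Delta,\qquad
\sum_i\nu_i\bar\beta_i=2(\bar b_1+\bar b_2).
\]
The correlation between $R_j$ and $T_j$ is unknown, but in the weighted sum of variances it is absorbed into a square. By orthogonality of the levels, \eqref{e:var} and $\mu_j\le\mu_0$,
\begin{align*}
\sum_i\nu_i\|A_i\|_2^2
&=\sum_{j=1}^2\Big[(\mu_0-\mu_j)\Big\|\frac{R_j}{\mu_0}\Big\|_2^2+\mu_j\Big\|\frac{R_j}{\mu_0}+\frac{T_j}{\mu_j}\Big\|_2^2\Big]\\
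&=\sum_{j=1}^2\Big[\frac{\|R_j+T_j\|_2^2}{\mu_0}+\Big(\frac1{\mu_j}-\frac1{\mu_0}\Big)\|T_j\|_2^2\Big]
\le\sum_{i=0}^2\frac{v_i}{2\mu_i}.
\end{align*}
Therefore \eqref{e:Ai} and \eqref{e:dual} give, for all $\theta\in F$,
\[
\sum_{j=1}^2\big(\hat Z_j(\theta^\star)-\hat Z_j(\pi_{k_j}\theta)\big)\le\Phi(a)+18(\bar b_1+\bar b_2)\,q\log\frac eq.
\]
Adding \eqref{e:fine} for $j=1,2$ proves (i).

\paragraph{Step 5: proof of (ii).}
Take $\sigma_j=b_j$, and define $a$ by $\epsilon-\delta=(1+\eta)\sqrt{2v_0(a+H_f)}$. The claimed bound is $7\kappa e^{-a}$, so we may assume $a>0$.

Run Step 2 at both levels with $k_f$ and $H_f$ in place of $k_j$ and $H_j$. The condition $q\le1$ is no longer needed. Outside an event of probability at most $6\kappa e^{-a}$, the two remainders sum to at most $\eta\sqrt{2v_0(a+H_f)}$.

For $u\in F_{k_f}$, conditioning on the $Y^k$ shows that $\sum_j(\hat Z_j(\theta^\star)-\hat Z_j(u))$ has moment generating function at most $e^{v_0t^2/2}$. It exceeds $\sqrt{2v_0(a+H_f)}$ with probability at most $e^{-a-H_f}$. A union bound over $F_{k_f}$ completes the proof. \qed

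\subsection{Proof of Theorem \ref{t:lower}}\label{s:prooflower}

Choose $\gamma\in(0,1/4)$ such that $\rho=1-2\gamma$ satisfies $\rho/(1+\gamma)>1-\eta$, and put $c_0=6/\gamma$. Below, ``$K$ large'' means large in terms of $\gamma$ only. Note that $H_c\ge d\log K$.

\paragraph{Step 1: the loss.}
Let $\Theta$ be the closed ball of radius $D/2$ centered at $0$. Put $r_j=2\sigma_j/L_j$, so that $r_f\le r_c\le D/4$. A maximal $r$-separated subset of a ball of radius $R$ has at least $(R/r)^d$ points.

Let $U_c$ be a maximal $4r_c$-separated subset of the ball of radius $D/4$ centered at $0$, with one point removed if necessary to make $|U_c|$ even. Take a maximal $2r_f$-separated subset of the ball of radius $r_c$ centered at $0$, and translate it to each point of $U_c$. We call the translates \emph{clusters}, and denote their union by $U_f\subset\Theta$. For $K$ large,
\begin{equation}\label{e:pack}
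|U_j|\ge\Big(\frac{L_jD}{128\sigma_j}\Big)^d\ge e^{(1-\gamma)H_j}\qquad(j=1,2).
\end{equation}

For $u\in U_c$ and $w\in U_f$, define the bumps
\[
\phi^c_u(\theta)=\min\{1,(2-\|\theta-u\|/r_c)_+\},\qquad\phi^f_w(\theta)=(1-\|\theta-w\|/r_f)_+.
\]
The bumps of level $j$ take values in $[0,1]$, are $1/r_j$-Lipschitz, and are positive on disjoint sets. For $w\in U_f$, write $w_f=w$, and write $w_c$ for the center of its cluster. Then $\phi^c_{w_c}(w)=1$, and $\phi^f_w$ vanishes wherever $\phi^c_{w_c}$ does.

Let $X=\xi^1\in\{\pm1\}^{U_1}$ and $Y=\xi^2\in\{\pm1\}^{U_2}$, and set
\[
g(\theta,X,Y)=-\sum_{j=1}^2\frac{\sigma_j}{\sqrt2}\sum_{u\in U_j}\xi^j_u\,\phi^j_u(\theta).
\]
By disjointness, the inner sum is $1/r_j$-Lipschitz along every segment. So $g$ has the stated Lipschitz constant.

Let $\mathcal P$ be the set of laws under which all the signs are independent. Under such a law, $Z_j$ is the centered $j$-th term of $g$. By Hoeffding's lemma, its increments are sub-Gaussian with variance proxy
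\[
\frac{\sigma_j^2}2\sum_u\big(\phi^j_u(\theta)-\phi^j_u(\theta')\big)^2\le\min(\sigma_j,L_j\|\theta-\theta'\|)^2,
\]
because at most two summands are nonzero. This verifies Assumption~\ref{a:main} in the required form.

\paragraph{Step 2: a planted minimum.}
Under every law in $\mathcal P$, $X$ is independent of $Y$. Suppose that we observe $n_j$ independent copies of $\xi^j$, for $j=1,2$, together with an independent random seed. Assume that
\begin{equation}\label{e:nlarge}
n_j\ge4(a+H_f)/\gamma^2\qquad(j=1,2).
\end{equation}
Let $h$ attain \eqref{e:Phi} for these $n_j$, and put
\[
p_j=\rho\sqrt{\frac{2h_j}{n_j}},\qquad m_j=p_j+\rho\sqrt{\frac{2h_0v_j}{v_0n_j}}.
\]
Then $0\le p_j\le m_j\le2\sqrt{(a+H_f)/n_j}\le\gamma$.

For $w\in U_f$, let $\Q_w\in\mathcal P$ give mean $m_j$ to $\xi^j_{w_j}$, for $j=1,2$, and mean zero to all other signs. Its risk $G_w$ vanishes wherever $\phi^c_{w_c}=0$, while
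\begin{equation}\label{e:gap}
\min G_w=G_w(w)=-\sum_{j=1}^2\frac{\sigma_jm_j}{\sqrt2}=-\rho\,\Phi(a).
\end{equation}
Let $\hat\theta$ be an estimator and $E$ an event, both determined by the observations. We shall bound from below
\[
\bar p=\frac1{|U_f|}\sum_{w\in U_f}\Q_w\big(E\cap\{G_w(\hat\theta)=0\}\big).
\]

\paragraph{Step 3: a truncated second moment.}
Let $\Q_0$ make all signs fair, and define $\Q'_w$ like $\Q_w$, with $p_j$ in place of $m_j$. On the observations, write
\[
\frac{d\Q_w}{d\Q_0}=\Lambda_w,\qquad\frac{d\Q'_w}{d\Q_0}=\Lambda^c_w\Lambda^f_w,
\]
where $\Lambda^j_w$ is the likelihood ratio of the $n_j$ copies of $\xi^j_{w_j}$. Let $\mathcal T_w$ be the event on which
\begin{equation}\label{e:trunc}
\Lambda^c_w\le e^{\rho h_c+c_0},\qquad
\Lambda^c_w\Lambda^f_w\le e^{\rho(h_c+h_f)+c_0},\qquad
\Lambda^c_w\Lambda^f_w\le e^{\rho h_0+c_0}\Lambda_w.
\end{equation}
Lemma~\ref{l:lr} applies to these three conditions with $\mathcal I$ equal to $\rho^2h_c$, $\rho^2(h_c+h_f)$ and $\rho^2h_0$, respectively. Since $(1+2\gamma)\rho^2\le\rho$, it gives $\bar m:=\Q'_w(\mathcal T_w)\ge1/2$. This number does not depend on $w$.

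Split the clusters into two halves of equal size, so that $U_f=U^+\cup U^-$. Put
\[
\omega_w=\Lambda^c_w\Lambda^f_w\mathbf 1_{\mathcal T_w},\qquad W^\pm=\frac2{|U_f|}\sum_{w\in U^\pm}\omega_w.
\]
At most one coarse bump is positive at $\hat\theta$. Thus $G_w(\hat\theta)=0$ for all $w$ in at least one of the halves. By the third condition in \eqref{e:trunc},
\begin{equation}\label{e:bayes}
\bar p\ge\tfrac12e^{-\rho h_0-c_0}\,\E_0\big[\mathbf 1_E\min(W^+,W^-)\big].
\end{equation}

Under $\Q_0$, variables $\omega_w$ from different clusters are independent. So $W^+$ and $W^-$ are i.i.d., with mean $\bar m$. For distinct $w,w'$ in the same cluster, the first two conditions in \eqref{e:trunc} give
\[
\E_0[\omega_w\omega_{w'}]\le e^{\rho h_c+c_0}\E_0[\Lambda^c_w\Lambda^f_w\Lambda^f_{w'}]=e^{\rho h_c+c_0},\qquad
\E_0[\omega_w^2]\le e^{\rho(h_c+h_f)+c_0}.
\]
By \eqref{e:pack} and the constraints on $h$, the variance $V$ of $W^\pm$ therefore satisfies
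\begin{equation}\label{e:V}
V\le2e^{c_0}\Big(\frac{e^{\rho h_c}}{|U_c|}+\frac{e^{\rho(h_c+h_f)}}{|U_f|}\Big)\le4e^{c_0-\gamma H_c}\,e^{\rho(a-h_0)}.
\end{equation}

We use this in two ways. First, $\min(x,y)\ge xy/(x+y)$ for $x,y\ge0$, with $0/0=0$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{e:min1}
\E_0\min(W^+,W^-)\ge\frac{(\E_0[W^+W^-])^2}{\E_0[W^+W^-(W^++W^-)]}=\frac{\bar m^3}{2(\bar m^2+V)}\ge\frac1{16(1+V)}.
\end{equation}
Second, $\min(W^+,W^-)\ge\bar m-|W^+-\bar m|-|W^--\bar m|$, so
\begin{equation}\label{e:min2}
\E_0\big[\mathbf 1_E\min(W^+,W^-)\big]\ge\bar m\,\Q_0(E)-2\sqrt V.
\end{equation}

\paragraph{Step 4: proof of (i).}
Take $n_1=MN$ and $n_2=M$, and let $E$ be the whole space. Condition \eqref{e:nlarge} holds for $K$ large. Put $a_0=(c_0+5)/(2\gamma)$.

Suppose first that $a\ge a_0$. For $K$ large, \eqref{e:V} gives $1+V\le2e^{\rho(a-h_0)}$. By \eqref{e:bayes} and \eqref{e:min1},
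\[
\bar p\ge e^{-\rho a-c_0}/64>e^{-a}.
\]
In view of \eqref{e:gap}, this proves the claim.

Suppose now that $\log4\le a<a_0$. Run Steps 2 and 3 with $0$ in place of $a$. Then $h_0=0$ and $\Q'_w=\Q_w$. The third condition in \eqref{e:trunc} is automatic, so $\bar m\ge2/3$. Also $\Lambda_w\ge\omega_w$, so \eqref{e:bayes} holds without its exponential factor. For $K$ large, \eqref{e:V} and \eqref{e:min2} give
\[
\bar p\ge\tfrac13-\sqrt V>\tfrac14\ge e^{-a}.
\]
By Proposition~\ref{p:Phi}(b), $\Phi(a)\le(1+\gamma)\Phi(0)$ for $K$ large. Hence the excess risk $\rho\Phi(0)$ is greater than $(1-\eta)\Phi(a)$.

\paragraph{Step 5: proof of (ii).}
Since $X$ is independent of $Y$, an adaptive procedure can be realized by reading, in order, from two independent i.i.d.\ lists of copies of $\xi^1$ and $\xi^2$. Let $I=\lceil1/\gamma\rceil$. For $1\le i\le I$, put
\[
n_1^i=\Big\lfloor\frac{iB}I\Big\rfloor,\qquad n_2^i=\Big\lfloor\frac{(I+1-i)B}{IP}\Big\rfloor.
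\]
Let $E_i$ be the event that the procedure reads at most $n_j^i$ entries of list $j$, for $j=1,2$. These events cover the whole space. Indeed, if the procedure reads $n$ entries of the first list, the budget constraint shows that $E_i$ occurs for $i=\max(1,\lceil In/B\rceil)$. We can therefore fix $i$ with $\Q_0(E_i)\ge1/I$. This choice involves only $\Q_0$, and so does not depend on the planted laws.

Take $n_j=n_j^i$ and $E=E_i$. Modify the procedure so that it stops, with an arbitrary output, as soon as it asks for more than $n_j$ entries of some list $j$. This shows that $E$, and the output on $E$, are determined by the seed and the first $n_j$ entries of each list. Since $n_j\ge\lfloor KH_f/I\rfloor$ and $a\le H_f$, condition \eqref{e:nlarge} holds for $K$ large. So Steps 2 and 3 apply.

By Proposition~\ref{p:Phi}(d), we may take $h_0=a$. For $K$ large, \eqref{e:V} then gives $2\sqrt V\le1/(4I)$. By \eqref{e:bayes}, \eqref{e:min2} and $a\ge K$,
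\[
\bar p\ge\frac{e^{-\rho a-c_0}}{8I}>e^{-a}.
\]
Finally, $n_1+Pn_2\le(1+\gamma)B$, while $(n_1+Pn_2)\Phi(a)^2\ge C(a)$ by \eqref{e:C}. The excess risk $\rho\Phi(a)$ given by \eqref{e:gap} is thus greater than $(1-\eta)\sqrt{C(a)/B}$. \qed

\end{document}
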